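# Minimax Rates for Spectra Learned from the Same Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective span dimension (ESD) measures how well the spectrum of a kernel is aligned with a signal. Huang, Li, Li and Lin showed that, for a spectrum fixed in advance, the signals with ESD at most $K$ have minimax risk of order $\sigma^2K$. We prove that in the Gaussian sequence model the same rate holds when the spectrum is an arbitrary function of the data used for estimation. The result needs no logarithmic factor, sample splitting or stability assumption, and the dimension may be infinite. Moreover, a single estimator has risk at most a constant times $\sigma^2$ times the expected ESD at every signal. This characterizes the smallest ESD that any procedure can learn on a given class. We show that the result fails if the eigenvectors are also learned, or if the noise is only sub-Gaussian. Finally, we bound the ESD along over-parameterized gradient flow for every signal, and prove that this flow learns an ESD of optimal order on polynomially misaligned classes.

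## 1. Introduction

A kernel trained on data can move its large eigenvalues toward the directions that carry the target. Huang, Li, Li and Lin (2025), cited below as HLLL, quantify this effect by the effective span dimension. Their main result, Theorem 3.3, gives the minimax risk $\sigma^2K$ for the signals whose ESD with respect to a given spectrum is at most $K$. They also give conditions under which a gradient flow does not increase the ESD.

The first result does not apply directly to the spectra produced by the second. A trained spectrum has seen the noise, and it may promote exactly the coordinates on which the noise is largest. HLLL note in their Appendix A.1 that they do not claim a post-selection oracle inequality. The general results that allow such dependence, such as that of Bellec (2016), lose a factor $\log(ed/K)$ in dimension $d$.

In this paper we remove that loss. Our contributions are as follows.

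(i) For **every** rule that learns the eigenvalues from the data, the signals with expected ESD at most $K$ have minimax risk of order $\sigma^2K$ (Theorem 3.2). An explicit estimator attains this rate. The Gaussian case of HLLL's theorem is the case of a rule that ignores the data.

(ii) We prove a post-selection oracle inequality that needs no knowledge of $K$ (Theorem 3.5), together with a converse (Theorem 4.1). Two counterexamples show that the fixed eigenbasis cannot be dropped and that Gaussian noise cannot be relaxed to sub-Gaussian noise.

(iii) We bound the ESD along over-parameterized gradient flow with no condition on the signal (Theorem 5.1). On polynomially misaligned classes the bound improves the known one by a power of a logarithm, and it is optimal among all eigenvalue learners (Corollary 5.2).

The estimator in (i) keeps a coordinate only if the learner still ranks it highly after that coordinate has been slightly shrunk. The shrinkage barely changes the law of a strong coordinate, but it sharply reduces the chance that a large noise value is promoted.

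Appendix A compares our results with earlier work in detail.

*Notations.* The symbols $\lesssim$ and $\asymp$ hide positive constants. These constants, like $c$ and $C$, are absolute unless stated otherwise. The index set $[d]$ is $\{1,\dots,d\}$, or all positive integers when $d=\infty$, and $\ell^2=\ell^2([d])$. The vector $\theta_T$ equals $\theta$ on $T$ and zero elsewhere. The standard normal density and distribution function are $\varphi$ and $\Phi$.

## 2. Background on the Effective Span Dimension

We observe

$$z_j=\theta_j+\xi_j,\qquad j\in[d],\qquad \xi_j\overset{\text{i.i.d.}}{\sim}N(0,\sigma^2),\tag{1}$$

where $d\le\infty$, $\theta\in\ell^2$, and $\sigma$ is known. The risk of an estimator and the minimax risk of a set $\Theta$ are

$$\mathcal R(\hat\theta;\theta)=\mathbb E_\theta\|\hat\theta-\theta\|^2,\qquad \mathcal R^*(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathcal R(\hat\theta;\theta).$$

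The coordinates represent the eigenfunctions of a kernel. Its eigenvalues define a *ranking*, that is, a bijection $r:[d]\to[d]$ in which $r_j$ is the position of the $j$th eigenvalue in decreasing order. The ESD of HLLL is

$$d^\dagger(\sigma^2;\theta,r)=\min\Big\{k\in[d]:\sum_{j:\,r_j>k}\theta_j^2\le k\sigma^2\Big\}.\tag{2}$$

For a deterministic ranking and $K\in[d]$, their Theorem 3.3 states that

$$\mathcal R^*\big(\{\theta:d^\dagger(\sigma^2;\theta,r)\le K\}\big)\asymp\sigma^2K.\tag{3}$$

The upper bound comes from keeping the $K$ highest-ranked observations.

We also use

$$s(\theta)=\sum_j\min\{\theta_j^2/\sigma^2,1\}.$$

The quantity $\sigma^2s(\theta)$ is the ideal risk of Donoho and Johnstone (1994). Every ranking has ESD at least $s(\theta)/2$; see Lemma B.1.

## 3. Minimax Rates for Learned Spectra

### 3.1 The learned ESD

**Definition 3.1.** A *spectrum learner* $\mathcal A$ is a measurable map from observations $z$ to rankings $r(z)$. Its *learned ESD* at $\theta$, and the associated class with quota $K$, are

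$$\bar d_{\mathcal A}(\theta)=\mathbb E_\theta\, d^\dagger(\sigma^2;\theta,r(z)),\qquad \mathcal F_{K,\mathcal A}=\{\theta\in\ell^2:\bar d_{\mathcal A}(\theta)\le K\}.$$

This covers any training algorithm for the eigenvalues, with any data-dependent stopping rule. The map may be discontinuous.

To define our estimator, put

$$S(x)=\operatorname{sign}(x)\big(|x|-|x|^{-1/2}\big),\qquad |x|>1.$$

When $|z_j|>\sigma$, let $z^{(j)}$ be the vector obtained from $z$ by replacing $z_j$ with $\sigma S(z_j/\sigma)$. Set

$$\hat\theta^{K}_j=z_j\,\mathbf 1\Big\{|z_j|>\sigma,\ \ r_j\big(z^{(j)}\big)\le K\,(2|z_j|/\sigma)^6\Big\}.\tag{4}$$

This requires at most one run of the learner per coordinate.

**Theorem 3.2.** There are absolute constants $c,C>0$ such that, for every $d\le\infty$, every spectrum learner $\mathcal A$ and every $K\in[d]$,

$$c\,\sigma^2K\ \le\ \mathcal R^*(\mathcal F_{K,\mathcal A})\ \le\ \sup_{\theta\in\mathcal F_{K,\mathcal A}}\mathcal R(\hat\theta^K;\theta)\ \le\ C\sigma^2K.$$

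A constant learner gives (3) for model (1). For other learners the upper bound is the substance of the theorem. The next two examples show that the two obvious ways to derive it from (3) fail. In both, $\sigma=1$ and $d$ is large and finite.

**Example 3.3 (Spectral filters fail).** Let the learner rank first the index $J\ge2$ with the largest $|z_J|$, and rank coordinate $1$ second. The signal $\theta=Me_1$, with $M=\sqrt{\log d}$, has learned ESD at most $2$.

Consider any estimator $\hat\theta_j=w_jz_j$ whose weights lie in $[0,1]$ and are nonincreasing in the rank. This includes ridge, gradient-flow and principal-component filters, even with oracle tuning. If $w_J\ge1/2$, the loss is at least $\frac14\max_{j\ge2}\xi_j^2$. Otherwise $w_1<1/2$, and the loss is at least $\frac14(M-|\xi_1|)_+^2$. The risk is therefore at least $c\log d$.

**Example 3.4 (Sample splitting fails).** Holding out a fixed fraction of a sample raises the noise variance seen by the learner to $1+\eta$ for some $\eta>0$. Let the learner sort by $|z_j|$, and take $\theta=Me_1$ with $M^2=(2+\eta)\log d$.

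On the full data, coordinate $1$ is ranked first except with probability polynomially small in $d$. The ESD never exceeds $1+M^2$, so $\bar d_{\mathcal A}(\theta)\to1$. At variance $1+\eta$, with probability tending to one, $d^{\eta/(2+2\eta)+o(1)}$ null coordinates are ranked above coordinate $1$. The ESD of that ranking is then at least $M^2$.

### 3.2 Adaptation to the quota

The estimator (4) uses $K$. The following result removes this dependence and holds at each signal separately.

**Theorem 3.5.** There is an absolute constant $C$ with the following property. For every $d\le\infty$ and every spectrum learner $\mathcal A$, there is an estimator $\hat\theta^{\mathcal A}$ such that

$$\mathcal R(\hat\theta^{\mathcal A};\theta)\le C\sigma^2\,\bar d_{\mathcal A}(\theta)\qquad\text{for all }\theta\in\ell^2.$$

Thus any reduction of the expected ESD achieved by training can be converted into a proportional reduction of the risk bound, using the same data. The estimator is obtained by duality and is not given in closed form.

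Theorem 3.5 is consistent with the unavoidable factor of order $\log d$ in oracle inequalities against $\sigma^2s(\theta)$ (Donoho and Johnstone, 1994). It shows that this factor is the cost of *finding* a good ranking. Once a learner has found one, using it costs only a constant factor.

## 4. Optimal Learners and Limits of the Theory

Theorem 3.5 also limits what training can achieve. For a nonempty $\Theta\subseteq\ell^2$, define the *smallest learnable ESD*

$$K^*(\Theta)=\inf_{\mathcal A}\sup_{\theta\in\Theta}\bar d_{\mathcal A}(\theta).$$

Call $\Theta$ *solid and orthosymmetric* if $\theta'\in\Theta$ whenever $\theta\in\Theta$ and $|\theta'_j|\le|\theta_j|$ for all $j$. Source ellipsoids, sparsity classes and the fixed-spectrum classes in (3) all have this property.

**Theorem 4.1.** For every estimator $\hat\theta$ with values in $\ell^2$, there is a spectrum learner $\mathcal A$ such that

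$$\bar d_{\mathcal A}(\theta)\le1+4s(\theta)+4\sigma^{-2}\mathcal R(\hat\theta;\theta)\qquad\text{for all }\theta\in\ell^2.$$

Consequently, for every nonempty $\Theta\subseteq\ell^2$,

$$K^*(\Theta)\asymp1+\sup_{\theta\in\Theta}s(\theta)+\sigma^{-2}\mathcal R^*(\Theta).$$

If $\Theta$ is solid and orthosymmetric, then $K^*(\Theta)\asymp1+\sigma^{-2}\mathcal R^*(\Theta)$.

We next examine the two assumptions of Theorem 3.2. For $d<\infty$, a *kernel learner* maps $z$ measurably to an ordered orthonormal basis of $\mathbb R^d$, which represents the learned eigenvectors. Its ESD is (2) computed in that basis, and $\mathcal F_{K,\mathcal A}$ is defined as before.

**Proposition 4.2.** For all integers $3\le K\le d<\infty$, there is a kernel learner $\mathcal A$ with

$$\mathcal R^*(\mathcal F_{K,\mathcal A})\ge c\,\sigma^2K\sqrt{\log(ed/K)}.$$

So when the eigenvectors evolve, a small pathwise ESD does not by itself imply a dimension-free risk bound.

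**Proposition 4.3.** For all large finite $d$, there are a symmetric noise law with variance $1$ and $\mathbb Ee^{\xi^2}\le e^4+1$, and a spectrum learner $\mathcal A$, such that under i.i.d. noise with this law

$$\mathcal R^*(\mathcal F_{3,\mathcal A})\ge c\log d.$$

For a fixed spectrum, the upper bound in (3) needs only second moments. For a learned spectrum, even sub-Gaussian tails are insufficient.

## 5. Eigenvalue Learning by Over-parameterized Gradient Flow

We now study the learner of Li and Lin (2024), which is the one analyzed by HLLL. Fix an integer depth $D\ge0$, a number $b_0>0$, and a summable initial spectrum $\lambda_1\ge\lambda_2\ge\dots>0$. Write $\vartheta_j=a_jb_j^D\beta_j$ and run gradient flow on $\frac12(\vartheta_j-z_j)^2$:

$$\dot a_j=b_j^D\beta_j(z_j-\vartheta_j),\qquad \dot b_j=Da_jb_j^{D-1}\beta_j(z_j-\vartheta_j),\qquad \dot\beta_j=a_jb_j^D(z_j-\vartheta_j).\tag{5}$$

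The initial values are $a_j(0)=\sqrt{\lambda_j}$, $b_j(0)=b_0$ and $\beta_j(0)=0$. Let $d^\dagger(t)$ be the ESD for the learned eigenvalues $(a_j(t)b_j(t)^D)^2$, with ties broken by index. For a time $t>0$, define

$$\tau=\sigma b_0^Dt,\qquad N(m)=\sum_j\min\Big\{1,\frac{\lambda_j}{\lambda_m}\Big\},\qquad w_{jm}=\frac{b_0^D\lambda_m}{\sigma}+\frac1{2\tau}\log\frac{4\lambda_m}{\lambda_j}.$$

If $\lambda_j\asymp j^{-\gamma}$ with $\gamma>1$, then $N(m)$ is of order $m$.

**Theorem 5.1.** Suppose that $D=0$ or $b_0^{D+2}\ge\sigma(1+\tau)$. There is a constant $C$, depending only on $D$, such that the following hold for every $\theta\in\ell^2$.

(a) For each $\delta\in(0,1)$, with probability at least $1-\delta$,

$$d^\dagger(t_2)\le Ce^{C\tau^2}N\big(d^\dagger(t_1)\big)+\log(1/\delta)\qquad\text{for all }0\le t_1\le t_2\le t.$$

(b) The expected ESD satisfies

$$\mathbb E_\theta\,d^\dagger(t)\le C\inf_{m\in[d]}\Big\{e^{C\tau^2}N(m)+\sum_{j>m}\min\Big(\frac{\theta_j^2}{\sigma^2},\,1+w_{jm}^2\Big)\Big\}.$$

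Theorem 5.2 of HLLL gives $d^\dagger(t_2)\le d^\dagger(t_1)$ under conditions that separate strong from weak coordinates, separate strong coordinates from each other, and constrain the state at time $t_1$. With $\sigma^2=1/n$, their initialization and horizon satisfy $b_0^{D+2}\asymp\sigma\log n$ and $\tau\asymp1$. For polynomial spectra, part (a) therefore removes all of those conditions, at the price of a constant factor and the term $\log(1/\delta)$.

Part (b) quantifies the reduction. To apply it, let $d=\infty$ and fix $p>0$, $q>1$ and $R\ge1$. Let $\Theta_{p,q}$ consist of the signals whose nonzero coordinates $j$ can be given distinct positive integer labels $i(j)$ such that

$$j\le R\,i(j)^q,\qquad |\theta_j|\le R\,i(j)^{-(p+1)/2}.$$

For suitable $R$, this class contains the misaligned signals of Li and Lin (2024) and those in the experiments of HLLL.

**Corollary 5.2.** Let $\lambda_j=j^{-\gamma}$ with $\gamma>1$ and $(D+2)\gamma>p+1$. Put $L=\log(1/\sigma)$. Choose $b_0^{D+2}\asymp\sigma L$, and choose $t$ so that $\tau=c_0\sqrt L$ for a sufficiently small constant $c_0>0$. Then, as $\sigma\to0$,

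$$\sup_{\Theta_{p,q}}d^\dagger(0)\asymp\sigma^{-\frac{2q}{p+q}},\qquad\text{whereas}\qquad \sup_{\theta\in\Theta_{p,q}}\mathbb E_\theta\,d^\dagger(t)\asymp K^*(\Theta_{p,q})\asymp\sigma^{-\frac2{p+1}}L^{\frac p{p+1}}.$$

The constants do not depend on $\sigma$.

The flow thus lowers the worst-case ESD by a power of $\sigma$, and no spectrum learner improves on it by more than a constant factor.

## 6. Discussion

Under Gaussian noise and a fixed eigenbasis, the ESD keeps its minimax meaning however the spectrum depends on the data. On solid orthosymmetric classes, learning a spectrum with small ESD is equivalent to estimating with small risk.

Several questions remain open. Our constants are large and have not been optimized, and the adaptive estimator in Theorem 3.5 is not explicit. For learned eigenvectors, we have not determined whether the factor in Proposition 4.2 is the worst possible. We have also not treated random-design kernel regression.

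## Appendix A. Related Work

### A.1 Selection among data-dependent models

For a deterministic ranking, Theorem 3.5 follows from nested model selection (Birgé and Massart, 2001). Baraud, Giraud and Huet (2014) select among arbitrary estimators built from the same data, using a penalty that reflects the complexity of a fixed ambient family of models.

The closest general result we know is Theorem 1 of Bellec (2016), which aggregates any data-dependent family of supports. Applied to the highest-ranked sets of a learned spectrum, it bounds the loss by a multiple of $\sigma^2d^\dagger\log(ed/d^\dagger)$ with high probability. That theorem allows general designs and sub-Gaussian noise, and has leading constant one on the bias. Theorem 3.5 removes the logarithm, in expectation, for model (1). Proposition 4.3 shows that it cannot be removed under sub-Gaussian noise alone.

### A.2 Support recovery and estimation

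Building on Butucea et al. (2018), Ndaoud (2019) shows that $k$-sparse vectors can be estimated at rate $\sigma^2k$ once their nonzero entries exceed roughly $\sigma\sqrt{2\log(d/k)}$. The logarithm disappears there for a particular class whose support can be found by thresholding. Theorem 3.2 establishes this phenomenon for every learner and the whole class of signals on which it succeeds.

### A.3 Over-parameterized flows

Li and Lin (2024) bound the risk of the fitted values $\vartheta_j(t)$. Li and Lin (2025) study the learned spectrum through a feature error measure, whose optimally tuned value is comparable to $\sigma^2d^\dagger$. For polynomially misaligned signals, they prove that it decreases monotonically. Under the condition on $\gamma$ in Corollary 5.2, they bound it with high probability by a multiple of $n^{-p/(p+1)}(\log n)^{2p/(p+1)}$.

With a different tuning, Corollary 5.2 gives $n^{-p/(p+1)}(\log n)^{p/(p+1)}$ in expectation, together with a matching lower bound for all learners. Their paper also treats particular single-index and multi-index models with evolving features, which we do not.

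### A.4 Techniques

Rerunning an algorithm with one input changed is familiar from stability analysis (Bousquet and Elisseeff, 2002), although we assume no stability. Appendix B uses Gaussian integration by parts (Stein, 1981), the gradient formula for posterior means (Brown, 1971), and the classical duality between Bayes and minimax risk. Lower bounds through inscribed hyperrectangles follow Donoho, Liu and MacGibbon (1990). The conservation laws in Appendix D appear in Li and Lin (2024) and HLLL. Hyperbolic coordinates for diagonal networks appear in Woodworth et al. (2020).

## Appendix B. Proofs for Section 3

In Appendices B and C we rescale so that $\sigma=1$. We write $d^\dagger$ for $d^\dagger(1;\theta,r(z))$.

### B.1 Two elementary lemmas

A *leading set* of a ranking is a finite, possibly empty, set of the form $\{j:r_j\le k\}$.

**Lemma B.1.** For every ranking, $s(\theta)\le2d^\dagger$. For every leading set $T$,

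$$d^\dagger\le\max\big\{1,|T|,\lceil\|\theta_{T^c}\|^2\rceil\big\}\le1+|T|+\|\theta_{T^c}\|^2.$$

*Proof.* The first $d^\dagger$ coordinates contribute at most $d^\dagger$ to $s(\theta)$, and by (2) so do the others. Let $k$ be the displayed maximum. If $k\ge d$, then $d^\dagger\le k$ trivially. Otherwise the energy beyond rank $k$ is at most $\|\theta_{T^c}\|^2\le k$, so $k$ is feasible in (2). ∎

**Lemma B.2.** If $a\in\ell^2$ has nonnegative entries and $\Theta$ contains all vectors $(\pm a_j)_j$, then $\mathcal R^*(\Theta)\ge\sum_ja_j^2\Phi(-a_j)$.

*Proof.* Give the signs independent uniform priors. Any guess of the $j$th sign errs with probability at least $\Phi(-a_j)$. If the guess based on the sign of $\hat\theta_j$ errs, then $|\hat\theta_j-\theta_j|\ge a_j$. ∎

### B.2 Shrinking one coordinate and the proof of Theorem 3.2

For $|x|>1$, define

$$Q_a(x)=\frac{\varphi(x-a)}{\varphi(S(x)-a)}=\exp\Big(-\frac{\operatorname{sign}(x)(x-a)}{\sqrt{|x|}}+\frac1{2|x|}\Big).$$

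We use two bounds:

$$Q_a(x)\le e^{5-\sqrt{|x|}}\qquad\text{if }|a|\le4,\tag{6}$$

$$Q_a(x)\le e^2\qquad\text{if }|a|>4\text{ and }|x-a|\le\sqrt{|a|}.\tag{7}$$

The first is immediate. In the second case $|x|>|a|/2>2$, so the exponent is at most $\sqrt2+1/4$.

**Lemma B.3.** For nonnegative measurable functions $w$ and $G$,

$$\mathbb E_\theta\big[\mathbf 1\{|z_j|>1\}\,w(z_j)\,G(z^{(j)})\big]\le\Big(\sup_{|x|>1}w(x)Q_{\theta_j}(x)\Big)\,\mathbb E_\theta G(z).$$

*Proof.* Condition on the other coordinates, which are independent of $z_j$, and regard $G$ as a function of its $j$th argument. The conditional expectation on the left is at most the supremum times

$$\int_{|x|>1}G(S(x))\,\varphi(S(x)-\theta_j)\,dx.$$

The map $S$ is a bijection from $\{|x|>1\}$ onto $\mathbb R\setminus\{0\}$, and $S'\ge1$. The integral is therefore at most $\int G(y)\varphi(y-\theta_j)\,dy$. ∎

We allow the quota in (4) to depend on the data. For a measurable $\kappa:\mathbb R^d\to[1,\infty)$, put $\rho_j(z)=r_j(z)/\kappa(z)$ and

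$$\hat\theta^\kappa_j=z_j\,\mathbf 1\big\{|z_j|>1,\ \rho_j(z^{(j)})\le(2|z_j|)^6\big\}.$$

**Proposition B.4.** For every $\theta\in\ell^2$ and every number $U\ge\max\{1,s(\theta)\}$,

$$\mathcal R(\hat\theta^\kappa;\theta)\le C\,\mathbb E_\theta\Big[\kappa(z)+d^\dagger+\sum_j\theta_j^2\,\mathbf 1\{|\theta_j|>4,\ \kappa(z)\theta_j^4<U\}\Big].\tag{8}$$

*Proof.* The loss in coordinate $j$ is $\xi_j^2$ if the coordinate is kept, and $\theta_j^2$ otherwise.

*Part 1: coordinates with $|\theta_j|\le4$.* Here $\theta_j^2\le16\min\{\theta_j^2,1\}$. If $j$ is kept, then $\xi_j^2\le25z_j^2$ and

$$1\le(2|z_j|)^{12}\min\{1,\rho_j(z^{(j)})^{-2}\}.$$

Apply Lemma B.3 with $w(x)=25x^2(2|x|)^{12}$ and $G=\min\{1,\rho_j^{-2}\}$. By (6), the supremum is bounded by an absolute constant. Hence

$$\mathbb E_\theta\big[\xi_j^2\mathbf 1\{j\text{ is kept}\}\big]\le C\,\mathbb E_\theta\min\{1,\rho_j(z)^{-2}\}.$$

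Every term on the right now involves the same ranking $r(z)$. Its ranks are distinct, so

$$\sum_j\min\{1,\rho_j(z)^{-2}\}\le\int_0^\infty\min\{1,\kappa(z)^2/x^2\}\,dx=2\kappa(z).$$

These coordinates therefore contribute at most $C(s(\theta)+\mathbb E_\theta\kappa)$ to the risk.

*Part 2: coordinates with $|\theta_j|>4$.* There are at most $s(\theta)$ of them. For each one, $\mathbb E\xi_j^2=1$ and

$$\theta_j^2\,\mathbb P\big(|\xi_j|>\sqrt{|\theta_j|}\big)\le\mathbb E\xi_j^4=3.$$

If $|\xi_j|\le\sqrt{|\theta_j|}$, then $2|z_j|>|\theta_j|>4$. On this event, $j$ is discarded only if $\rho_j(z^{(j)})>\theta_j^6$. Lemma B.3 and (7) give

$$\mathbb P_\theta\big(|\xi_j|\le\sqrt{|\theta_j|},\ j\text{ is discarded}\big)\le e^2\,\mathbb P_\theta\big(r_j(z)>\kappa(z)\theta_j^6\big).$$

These coordinates therefore contribute at most

$$4s(\theta)+e^2\,\mathbb E_\theta\sum_j\theta_j^2\,\mathbf 1\{|\theta_j|>4,\ r_j>\kappa\theta_j^6\}.$$

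*Part 3: the remaining sum.* Split its indices into three groups.

1. Those with $r_j>d^\dagger$ have total energy at most $d^\dagger$.
2. Those with $\theta_j^2\le d^\dagger/U$ also have total energy at most $d^\dagger$, because the sum has at most $U$ terms.
3. Every other index satisfies $\kappa\theta_j^6<r_j\le d^\dagger<U\theta_j^2$, and hence $\kappa\theta_j^4<U$.

Together with $s(\theta)\le2d^\dagger$, this proves (8). ∎

*Proof of Theorem 3.2.* Let $\theta\in\mathcal F_{K,\mathcal A}$. Lemma B.1 gives $s(\theta)\le2K$. Apply Proposition B.4 with $\kappa\equiv K$ and $U=2K$. The last sum in (8) is empty, so the risk is at most $2CK$.

For the lower bound, every $\theta\in\{\pm1\}^K\times\{0\}$ has $\|\theta\|^2=K$. By Lemma B.1 with $T=\emptyset$, its ESD is at most $K$ for every ranking. Lemma B.2 now gives $\mathcal R^*(\mathcal F_{K,\mathcal A})\ge K\Phi(-1)$. ∎

### B.3 Proof of Theorem 3.5

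**Proof structure.** We first prove the inequality on average over an arbitrary finitely supported prior, taking the quota to be the posterior mean of the sparsity level. The main step, Lemma B.5, bounds the cost of underestimating that level. We then remove the prior by separation and weak compactness.

Let $\pi$ be a finitely supported prior on $\ell^2$, and let $\mathbb P$ and $\mathbb E$ refer to the joint law of $(\theta,z)$. The posterior weights are proportional to $\pi(\theta)\exp(\langle\theta,z\rangle-\|\theta\|^2/2)$. If $d=\infty$, the finitely many series $\langle\theta,z\rangle$ converge almost surely, on a set unaffected by changing finitely many coordinates.

Let $U=U(\theta)$ be the smallest power of two that is at least $\max\{2,s(\theta)\}$. Lemma B.1 gives $U\le4d^\dagger$. For values $u$ with $\mathbb P(U=u)>0$, define

$$\kappa(z)=\mathbb E[U\mid z],\qquad \bar\theta_u(z)=\mathbb E[\theta\mid z,U=u],\qquad \Delta=\mathbb E\|\theta-\bar\theta_U(z)\|^2.$$

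The conditional mean is optimal among functions of $(z,U)$. Compare it with the estimator (4) with quota $U$. For each $\theta$, the last sum in (8) is then empty, so

$$\Delta\le C\,\mathbb E[U+d^\dagger]\le C'\,\mathbb E\,d^\dagger.\tag{9}$$

**Lemma B.5.** With this notation,

$$W:=\mathbb E\sum_j\theta_j^2\,\mathbf 1\{|\theta_j|>4,\ \kappa(z)\theta_j^4<U\}\le C(\Delta+\mathbb EU).$$

*Proof.* For $\mu\in\{4,8,16,\dots\}$, let $J_\mu=\{j:\mu<|\theta_j|\le2\mu\}$. These sets are disjoint, depend only on $\theta$, and satisfy $\sum_\mu|J_\mu|\le U$. Since $\kappa\ge1$,

$$W\le\sum_u\ \sum_{\mu:\,\mu^4<u}W_{u,\mu},\qquad W_{u,\mu}=\mathbb E\big[\|\theta_{J_\mu}\|^2\,\mathbf 1\{U=u,\ \kappa<u/\mu^4\}\big].$$

Fix such a pair $(u,\mu)$. Write $J=J_\mu$, $V=\theta_J$ and $v=2u/\mu^4<u$. On $\{U=u\}$ we have $\|V\|^2\le4\mu^2u$.

If $\mathbb P(U\le v)=0$, then $\kappa>v$ and $W_{u,\mu}=0$. Otherwise define

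$$p_+(z)=\mathbb P(U=u\mid z),\qquad p_-(z)=\mathbb P(U\le v\mid z),$$

$$\psi=\log(p_+/p_-),\qquad \bar\theta_-(z)=\mathbb E[\theta\mid z,U\le v].$$

Differentiating the posterior weights gives $\nabla\psi=\bar\theta_u-\bar\theta_-$, which is bounded.

*Step 1: reduction to a window of log-odds.* If $\kappa<v/2$, Markov's inequality gives $p_->1/2$, and hence $\psi\le0$. Also,

$$\mathbb P(U=u,\ \psi<-2\log u)=\mathbb E\big[p_+\mathbf 1\{\psi<-2\log u\}\big]\le u^{-2}.$$

Let $\mathcal E=\{U=u,\ -2\log u\le\psi\le0\}$. Then

$$W_{u,\mu}\le\mathbb E[\mathbf 1_{\mathcal E}\|V\|^2]+4\mu^2/u.\tag{10}$$

We decompose

$$\|V\|^2=\langle V,\theta-\bar\theta_u\rangle+\langle V,\nabla\psi\rangle+\langle V,\bar\theta_-\rangle.\tag{11}$$

The first term is at most $\frac14\|V\|^2+\|(\theta-\bar\theta_u)_J\|^2$.

*Step 2: the gradient term.* Let $h$ clip its argument to $[-2\log u,0]$. Condition on $\theta$, so that $V$ is a fixed, finitely supported vector. The function $h\circ\psi$ is bounded and Lipschitz along $V$. Its derivative along $V$ is almost everywhere

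$$\mathbf 1\{-2\log u\le\psi\le0\}\,\langle V,\nabla\psi\rangle,$$

because a smooth function of one variable has zero derivative almost everywhere on each level set. Gaussian integration by parts along $V$ gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}\langle V,\nabla\psi\rangle\big]=\mathbb E\big[\mathbf 1\{U=u\}\,h(\psi)\,\langle V,\xi\rangle\big]\le4\mu\sqrt u\,(\log u)\,\mathbb P(U=u).\tag{12}$$

*Step 3: the sparse alternative.* Given $z$, draw $\theta'$ independently of $\theta$ from the posterior conditioned on $U\le v$. Then $\langle V,\bar\theta_-\rangle=\mathbb E[\langle V,\theta'\rangle\mid\theta,z]$.

The set $I'=\{j:|\theta'_j|>1\}$ has at most $v$ elements. For $j\in J\setminus I'$, we have $|V_j\theta'_j|\le|V_j|\le V_j^2/4$. For $j\in J\cap I'$,

$$|V_j\theta'_j|\le2\mu\big(2\mu+|\xi_j|+|z_j-\theta'_j|\big)\le6\mu^2+\xi_j^2+(z_j-\theta'_j)^2.$$

Therefore

$$\langle V,\theta'\rangle\le\tfrac14\|V\|^2+7\mu^2v+\|\xi_J\|^2+G(\theta',z),\tag{13}$$

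where

$$G(\theta',z)=\Big(\sum_{j:\,|\theta'_j|>1}(z_j-\theta'_j)^2-\mu^2v\Big)_+.$$

Since $p_+\le p_-$ wherever $\psi\le0$,

$$\mathbb E[\mathbf 1_{\mathcal E}G(\theta',z)]\le\mathbb E\big[p_-(z)\,\mathbb E[G(\theta,z)\mid z,U\le v]\big]=\mathbb E\big[G(\theta,z)\mathbf 1\{U\le v\}\big].$$

Given $\theta$ with $U\le v$, the sum inside $G(\theta,z)$ is chi-squared with at most $v$ degrees of freedom. Use $x_+\le4e^{x/4}$, $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$, $\mu\ge4$ and $\mu^2v=2u/\mu^2\ge2\sqrt u$. We obtain

$$\mathbb E[\mathbf 1_{\mathcal E}G(\theta',z)]\le4\cdot2^{v/2}e^{-\mu^2v/4}\le4e^{-\mu^2v/8}\le4e^{-\sqrt u/4}.\tag{14}$$

*Step 4: summation.* We have $\mathbb E[\|\xi_J\|^2\mid\theta]=|J|$. Combining (11)–(14) yields

$$\begin{aligned}\tfrac12\mathbb E[\mathbf 1_{\mathcal E}\|V\|^2]\le{}&\mathbb E\Big[\mathbf 1\{U=u\}\big(\|(\theta-\bar\theta_u)_{J_\mu}\|^2+|J_\mu|\big)\Big]\\&+\mathbb P(U=u)\Big(\frac{14u}{\mu^2}+4\mu\sqrt u\log u\Big)+4e^{-\sqrt u/4}.\end{aligned}$$

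Sum over dyadic $\mu<u^{1/4}$ and then over dyadic $u$.

- The expectations sum to at most $\Delta+\mathbb EU$, because the sets $J_\mu$ are disjoint.
- The terms multiplying $\mathbb P(U=u)$ sum over $\mu$ to at most $C(u+u^{3/4}\log u)\le C'u$. They contribute at most $C'\mathbb EU$.
- The terms $4e^{-\sqrt u/4}$, and the terms $4\mu^2/u$ from (10), have a total bounded by an absolute constant.

Since $\mathbb EU\ge2$, the lemma follows. ∎

*Proof of Theorem 3.5.* Apply Proposition B.4 with $\kappa(z)=\mathbb E[U\mid z]$ and $U=U(\theta)$, and average over $\pi$. We have $\mathbb E\kappa=\mathbb EU\le4\,\mathbb Ed^\dagger$. By (9) and Lemma B.5, the posterior mean $\bar\theta^\pi$ satisfies

$$\sum_\theta\pi(\theta)\,\mathcal R(\bar\theta^\pi;\theta)\le\sum_\theta\pi(\theta)\,\mathcal R(\hat\theta^\kappa;\theta)\le C_1\sum_\theta\pi(\theta)\,\bar d_{\mathcal A}(\theta),\tag{15}$$

where $C_1$ is absolute.

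Fix a finite set $F\subset\ell^2$. Let $\mathcal C\subset\mathbb R^F$ consist of the vectors that dominate $(\mathcal R(\hat\theta;\theta)-C_1\bar d_{\mathcal A}(\theta))_{\theta\in F}$ for some estimator. This set is nonempty and convex.

Suppose that $\mathcal C$ is disjoint from $(-\infty,1)^F$. Separation then gives a probability vector $\pi$ on $F$ with $\langle\pi,x\rangle\ge1$ for all $x\in\mathcal C$. But $\bar\theta^\pi$ is bounded, so it yields a point of $\mathcal C$, and this point contradicts (15). Since $\bar d_{\mathcal A}\ge1$, some estimator therefore satisfies

$$\mathcal R(\hat\theta;\theta)\le(C_1+1)\,\bar d_{\mathcal A}(\theta)\tag{16}$$

for all $\theta\in F$.

Finally, $P_\theta$ is equivalent to $P_0$ for every $\theta\in\ell^2$, by the Cameron–Martin theorem. Let $\mathcal K_\theta$ be the set of estimators in the Hilbert space $L^2(P_0;\ell^2)$ that satisfy (16) at $\theta$. This set is convex. It is norm closed, by Fatou's lemma along an almost surely convergent subsequence. Hence it is weakly closed.

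The set $\mathcal K_0$ is a closed ball and so is weakly compact. Applying (16) to finite sets containing $0$ shows that the sets $\mathcal K_\theta\cap\mathcal K_0$ have the finite intersection property. Any element of their common intersection is the required estimator. ∎

## Appendix C. Proofs for Section 4

*Proof of Theorem 4.1.* Rank the finite set $T=\{j:|\hat\theta_j|>1\}$ first. Order both $T$ and its complement by index.

For $j\in T$, either $|\theta_j|>1/2$ or $|\hat\theta_j-\theta_j|>1/2$. For $j\notin T$, either $|\theta_j|\le2$ or $|\hat\theta_j-\theta_j|\ge|\theta_j|/2$. In every case,

$$\mathbf 1\{j\in T\}+\theta_j^2\mathbf 1\{j\notin T\}\le4\min\{\theta_j^2,1\}+4(\hat\theta_j-\theta_j)^2.$$

Summing and applying Lemma B.1 proves the first claim, and with it the upper bound on $K^*(\Theta)$.

The lower bound follows from $\bar d_{\mathcal A}(\theta)\ge\max\{1,s(\theta)/2\}$ and Theorem 3.5. If $\Theta$ is solid and orthosymmetric, apply Lemma B.2 with $a_j=\min\{|\theta_j|,1\}$. It gives $\mathcal R^*(\Theta)\ge\Phi(-1)s(\theta)$ for every $\theta\in\Theta$, which proves the last claim. ∎

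*Proof of Proposition 4.2.* If $d/K$ is bounded by an absolute constant, use a constant learner and Theorem 3.2. Otherwise define $\mu\ge4$ by $6d\varphi(\mu)=K-2$. Then $\mu\asymp\sqrt{\log(ed/K)}$.

Put $w=(\log\mu)/\mu$ and $I=\{j:|z_j|\le w\}$. The learner first lists the vectors $e_j$ for $j\in I$. Next it lists the normalization of $(\operatorname{sign}(z_j)\mathbf 1\{j\notin I\})_j$, if that vector is nonzero. It completes the basis by Gram–Schmidt.

Let $\theta\in\{\pm\mu\}^d$, and let $X$ count the indices $j\notin I$ at which $z_j$ and $\theta_j$ have opposite signs. The squared distance from $\theta$ to the span of the initially listed vectors is at most $4\mu^2X$. Lemma B.1, applied in the learned basis, gives $d^\dagger\le2+|I|+4\mu^2X$.

By $\Phi(-x)\le\varphi(x)/x$ and $e^{\mu w}=\mu$,

$$\mathbb E|I|\le d\,\Phi(-(\mu-w))\le2d\varphi(\mu),\qquad \mathbb EX=d\,\Phi(-(\mu+w))\le d\varphi(\mu)/\mu^2.$$

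Hence $\bar d_{\mathcal A}(\theta)\le2+6d\varphi(\mu)=K$ on the whole cube. Lemma B.2 and $\Phi(-\mu)\ge\varphi(\mu)/(2\mu)$ give

$$\mathcal R^*(\mathcal F_{K,\mathcal A})\ge d\mu^2\Phi(-\mu)\ge\mu(K-2)/12.$$

This proves the claim, since $K\ge3$. ∎

*Proof of Proposition 4.3.* Let $M=\sqrt{\log d}>4$. Give each of $\pm M$ probability $1/(2d)$, give each of $\pm2$ probability $(1-M^2/d)/8$, and put the remaining mass at $0$. This law has variance $1$ and satisfies $\mathbb Ee^{\xi^2}\le e^4+1$.

Let the learner sort by $|z_j|$, and let $\theta=Me_i$. Unless $\xi_i=-M$, we have $|z_i|>2$, so only coordinates with $|\xi_j|=M$ can precede $i$. The ESD is at most the rank of $i$. Thus $\bar d_{\mathcal A}(\theta)\le1+1+d/(2d)\le3$.

Draw $i$ uniformly from $[d]$. With probability bounded below by an absolute constant, $\xi_i=0$ and exactly one other index $j$ has $\xi_j=M$. On this event, exchanging the roles of $i$ and $j$ preserves both $z$ and the probability of the outcome. For any vector $x$,

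$$\tfrac12\big(\|x-Me_i\|^2+\|x-Me_j\|^2\big)\ge M^2/2.$$

Every estimator therefore has Bayes risk at least $cM^2$. ∎

## Appendix D. Proofs for Section 5

We restore the noise level $\sigma$. Constants may now depend on $D$. Put

$$\Lambda_j(t)=\big(a_j(t)b_j(t)^D\big)^2/b_0^{2D},\qquad y_j=|z_j|/\sigma.$$

The numbers $\Lambda_j(t)$ induce the learned ranking, and $\Lambda_j(0)=\lambda_j$.

### D.1 One-coordinate estimates

**Lemma D.1.** Under the assumption of Theorem 5.1, $\Lambda_j$ is nondecreasing and

$$\Lambda_j(t)\le Ce^{C\tau^2}\lambda_j\,e^{y_j^2/8}.\tag{17}$$

Moreover, $\Lambda_j(t)<\lambda_m$ implies $y_j<w_{jm}$.

*Proof.* Drop the index $j$. By symmetry, assume $z\ge0$. Differentiating along (5) gives

$$a^2=\lambda+\beta^2,\qquad b^2=b_0^2+D\beta^2.$$

Thus $\beta$ solves the scalar equation $\dot\beta=ab^D(z-\vartheta)$, in which $\vartheta$ is an increasing function of $\beta$ that vanishes at $0$. It follows that $0\le\vartheta\le z$ and that $\beta$, $a$, $b$ and $\Lambda$ are nondecreasing.

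Write $\beta=\sqrt\lambda\sinh\eta$ and $B=(b/b_0)^D\ge1$. Then

$$\dot\eta=b_0^DB\,(z-\vartheta),\qquad \Lambda=\lambda B^2\cosh^2\eta.\tag{18}$$

*Upper bound.* Put $x=y/(1+\tau)$ and $\alpha=D/(D+2)<1$. We claim that $B\le C(1+x)^\alpha$. This is trivial for $D=0$.

For $D\ge1$, the inequality $\beta^2b^D\le\vartheta\le z$ gives $b^{D+2}\le b_0^2b^D+Dz$. So either $b^2\le2b_0^2$ or $b^{D+2}\le2Dz$. The claim follows because $z/b_0^{D+2}\le x$.

By (18), $\eta(t)\le\tau yB(t)$. Since $1+\alpha<2$,

$$\log\frac{\Lambda(t)}\lambda\le2(\tau y+1)B(t)\le C(1+\tau)^2(1+x)^{1+\alpha}\le(1+\tau)^2\Big(\frac{x^2}8+C'\Big).$$

This proves (17).

*Lower bound.* Suppose $\Lambda(t)<\lambda_m$. Throughout $[0,t]$,

$$\vartheta\le a^2b^D=b_0^D\Lambda/B\le b_0^D\lambda_m.$$

Hence (18) gives $\eta(t)\ge\tau(y-b_0^D\lambda_m/\sigma)$. It also gives $\lambda e^{2\eta(t)}/4\le\Lambda(t)<\lambda_m$. Combining these two inequalities yields $y<w_{jm}$. ∎

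### D.2 Proof of Theorem 5.1

If $|\theta_j|\le\sigma$, then $y_j^2\le2+2\xi_j^2/\sigma^2$, so $\mathbb Ee^{y_j^2/8}\le2$. By (17), $\mathbb E\Lambda_j(t)\le Ce^{C\tau^2}\lambda_j$ for these coordinates. There are at most $s(\theta)$ other coordinates. In particular, the learned spectrum is almost surely summable, and its ranking is well defined at all times up to $t$.

Let $X_m=\#\{j:|\theta_j|\le\sigma,\ \Lambda_j(t)\ge\lambda_m\}$. Markov's inequality gives

$$\mathbb EX_m\le Ce^{C\tau^2}N(m).\tag{19}$$

*Part (a).* The variable $X_m$ is a sum of independent indicators, so $\mathbb Ee^{X_m}\le e^{2\mathbb EX_m}$. By a union bound, with probability at least $1-\delta$,

$$X_m\le2\,\mathbb EX_m+m+\log(1/\delta)\qquad\text{for all }m.$$

Work on this event, and fix $t_1\le t_2\le t$. Let $k=d^\dagger(t_1)$, and let $h$ be the $k$th largest value of $\Lambda_j(t_1)$. Monotonicity gives $h\ge\lambda_k$.

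The set $T=\{j:\Lambda_j(t_2)\ge h\}$ is a leading set at time $t_2$. It contains the $k$ leading coordinates at time $t_1$, so $\|\theta_{T^c}\|^2\le k\sigma^2\le|T|\sigma^2$. Lemma B.1 gives

$$d^\dagger(t_2)\le|T|\le s(\theta)+X_k\le2k+X_k.$$

The claim follows from (19) and $N(k)\ge k$.

*Part (b).* Fix $m$. The set $T=\{j:\Lambda_j(t)\ge\lambda_m\}$ is a leading set that contains $[m]$, and

$$|T|\le m+X_m+\#\{j>m:|\theta_j|>\sigma\}.$$

For $j>m$, Lemma D.1 gives $\mathbb P(j\notin T)\le\mathbb P(y_j<w_{jm})$. If $|\theta_j|>2\sigma w_{jm}$, this probability is at most $\mathbb P(|\xi_j|>|\theta_j|/2)\le4\sigma^2/\theta_j^2$. Hence

$$\sigma^{-2}\,\mathbb E\|\theta_{T^c}\|^2\le\sum_{j>m}\min\big\{\theta_j^2/\sigma^2,\ 4+4w_{jm}^2\big\}.$$

Lemma B.1 and (19) complete the proof. ∎

### D.3 Proof of Corollary 5.2

Constants here may depend on all the fixed parameters. Put $k=\lceil(\sigma^2L)^{-1/(p+1)}\rceil$. Then $\log k\asymp L$, and the claimed order of the learned ESD is $kL$.

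*Initial ESD.* A nonzero coordinate beyond position $m$ has label greater than $(m/R)^{1/q}$. The energy beyond position $m$ is therefore $O(m^{-p/q})$. This order is attained by the signal with $\theta_{\lfloor i^q\rfloor}=i^{-(p+1)/2}$ and zeros elsewhere. Comparing it with $m\sigma^2$ gives the order $\sigma^{-2q/(p+q)}$.

*Upper bound.* The assumption of Theorem 5.1 holds for small $\sigma$. In part (b), take

$$m=\big\lceil(b_0^D/\sigma)^{1/\gamma}\big\rceil=\sigma^{-\frac2{(D+2)\gamma}+o(1)}.$$

We have $e^{C\tau^2}=\sigma^{-Cc_0^2}$ and $(D+2)\gamma>p+1$. For small $c_0$, it follows that $e^{C\tau^2}N(m)=o(k)$.

Our choice of $m$ gives $b_0^D\lambda_m/\sigma\le1$. A coordinate $j>m$ with label at most $k$ has $\log j\lesssim L$, and hence $1+w_{jm}^2\lesssim L$. These coordinates contribute $O(kL)$. The remaining coordinates contribute at most

$$\sigma^{-2}\sum_{i>k}R^2i^{-(p+1)}\lesssim\sigma^{-2}k^{-p}\le kL.$$

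Thus $K^*(\Theta_{p,q})\le\sup_{\Theta_{p,q}}\mathbb E_\theta\,d^\dagger(t)\lesssim kL$.

*Lower bound.* Take $k$ disjoint blocks of length $M=\lfloor k^{q-1}\rfloor$ inside $[1,k^q]$. Independently in each block, place one spike of height $a=c_1\sigma\sqrt L$ at a uniform position. For small $c_1$,

$$a\le(2k)^{-(p+1)/2},\qquad \frac{a^2}{2\sigma^2}\le\frac{\log M}4.$$

The labels $k+1,\dots,2k$ show that every such signal lies in $\Theta_{p,q}$.

The mutual information between the position of a given spike and the data is at most $a^2/(2\sigma^2)$. Once $M\ge16$, Fano's inequality shows that any guess of that position errs with probability at least $1/2$. If the candidate nearest to an estimate is wrong, the squared loss in that block is at least $a^2/2$. Therefore

$$\mathcal R^*(\Theta_{p,q})\ge ka^2/4\gtrsim\sigma^2kL.$$

Theorem 4.1 now gives $K^*(\Theta_{p,q})\gtrsim kL$. ∎
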